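# Relative error tolerances beyond one for an inexact augmented Lagrangian method, with sharp thresholds for large proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ma analyzed an accelerated inexact augmented Lagrangian method (AI-ALM) for convex programs with linear equality or inequality constraints, under three relative error criteria with tolerance $\sigma<1$. Assuming, as their proof does, that a saddle point exists, we enlarge this range. Let $\gamma\in(0,2)$ be the relaxation factor, $\tau$ the smallest eigenvalue of the proximal matrix of the subproblem, and $R_-<1<R_+$ the roots of $\tau(1-R)^2=(2-\gamma)(1+R)$. Once $\tau$ exceeds a bound depending only on $\gamma$, the exact threshold for $\sigma$ is $1+R_-$ for the two primal criteria and $2+2/R_+$ for the dual criterion. These numbers tend to $2$ and $4$ as $\tau\to\infty$. Below the threshold, the residuals are square summable, the multipliers converge, the primal iterates approach the solution set, and the ergodic rate is $O(1/T)$. Above it, the method can cycle on a linear program in the plane. For equality constraints and $\gamma\le1$, we determine the threshold of the primal criteria for every $\tau$. We also show that convergence of the whole primal sequence, asserted by Bai and Ma, can fail for every $\sigma>0$.

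**Key words:** convex optimization, inexact augmented Lagrangian method, relative error criteria, sharp tolerance, convergence rate

**Mathematics Subject Classification (2010):** 65K10; 65Y20; 90C25

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\{\theta(x)\mid Ax=b\ (\text{or } Ax\ge b)\},\tag{1}$$

where $\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Put $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. We write $\Pi_\Lambda$ for the projection onto $\Lambda$, and $\|x\|_M^2=\langle x,Mx\rangle$.

Bai and Ma [3] proposed the following method, a relaxed and inexact form of the Chambolle–Pock iteration [5].

> **Algorithm 1 (AI-ALM).** Choose $x^0,v^0,\lambda^0$, $\beta>0$, $Q\succ0$ and $\gamma\in(0,2)$. Put $P=2\beta A^{\mathsf T}A+Q$. For $k=0,1,\dots$:
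>
> 1. Find $\tilde x^k$ and $d^k\in\partial\theta(\tilde x^k)-A^{\mathsf T}\lambda^k+P(\tilde x^k-x^k)$.
> 2. Set $\tilde\lambda^k=\Pi_\Lambda\big(\lambda^k-\beta[A(2\tilde x^k-x^k)-b]\big)$ and $v^{k+1}=v^k-d^k$.
> 3. With $w^k=(x^k,\lambda^k)$ and $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$, set $w^{k+1}=w^k+\gamma(\tilde w^k-w^k)$.

We call any sequence obeying these steps a *run*. Its error at step $k$ is

$$e_k=2|\langle v^k-\tilde x^k,d^k\rangle|+\|d^k\|^2 .$$

One of the following criteria is imposed for all $k\ge1$:

$$e_k\le(2-\gamma)\sigma\|\tilde x^k-x^k\|_Q^2,\tag{C1}$$

$$e_k\le(2-\gamma)\sigma\|\tilde x^{k-1}-x^{k-1}\|_Q^2,\tag{C2}$$

$$e_k\le\frac{(2-\gamma)\sigma}{2\beta\gamma^2}\|\lambda^k-\lambda^{k-1}\|^2.\tag{C3}$$

The convergence theorem [3, Theorem 3.1] requires $\sigma<1$.

Tests with an auxiliary vector $v^k$ are due to Eckstein and Silva [6], following the relative error proximal method of Solodov and Svaiter [9]. Later developments include [1, 7, 11, 13]. In the analyses of such tests known to us, each error is charged to the decrease of a squared distance in the same or an adjacent step, which is why the tolerance stops at one. Anchoring gives faster rates under relative errors [8], but changes the iteration.

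We leave Algorithm 1 and its criteria unchanged and ask how large $\sigma$ can be. Let $\tau$ be the smallest eigenvalue of $P$, and define

$$\varepsilon=\frac{2-\gamma}{\tau},\qquad R_\pm=1+\frac{\varepsilon\pm\sqrt{\varepsilon^2+8\varepsilon}}2,\qquad \sigma_x=1+\max\{R_-,0\},\qquad \sigma_\lambda=2+\frac2{R_+}.$$

Thus $R_\pm$ are the roots of $(1-R)^2=\varepsilon(1+R)$. Put also

$$\kappa_0=\begin{cases}1,&\text{equality constraints, }\gamma\le1,\\[2pt] \dfrac{(2-\gamma)^2}{8\gamma-7},&\text{equality constraints, }\gamma>1,\text{ or inequality constraints, }\gamma\ge\frac43,\\[6pt] \min\{1,\gamma^2\}/16,&\text{inequality constraints, }\gamma<\frac43,\end{cases}$$

and $\tau_1=(2-\gamma)(2-\kappa_0)/\kappa_0^2$.

For given $(\beta,\gamma,\tau)$, the *threshold* of a criterion is the supremum of those $\sigma$ for which $w^{k+1}-w^k\to0$ in every admissible run, on every problem with a saddle point. Theorems 3.1 and 4.1 give these exact values.

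| Criterion | Constraints | Range | Threshold |
|---|---|---|---|
| (C1), (C2) | equality | $\gamma\le1$, every $\tau$ | $\sigma_x$ |
| (C1), (C2) | either type | $\tau\ge\tau_1$ or $\tau\le2-\gamma$ | $\sigma_x$ |
| (C3) | either type | $\tau\ge\tau_2$ | $\sigma_\lambda$ |
| (C3) | equality | $\tau\le2-\gamma$ | $1+\gamma^2/(4-\gamma)^2$ |

Here $\tau_2$ depends only on $\gamma$. For example, the first row gives a threshold of about $1.81$ at $\gamma=1$, $\tau=50$. Theorem 3.1 also gives improvements outside the table. The imaging experiments of [3] use inequality constraints, $\gamma=1.8$, $\tau=50$ and $\sigma=0.99$. For these $\gamma$ and $\tau$, our theorem admits $\sigma=1.45$ in (C1) and (C2).

When $\sigma>1$, a single error may exceed the entire decrease available in its step. The proof compensates for this over the whole run. Telescoping the Lagrangian shows that the primal and dual residuals have nearly equal sums of squares, so either one can be charged for both. Function values at consecutive iterates were used to enlarge the step sizes of the exact Chambolle–Pock method in [4, 10]. Our weighting of the convexity inequalities is in the spirit of Zames–Falb multipliers [12].

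Section 2 fixes notation, Section 3 proves convergence, and Section 4 gives the counterexamples. Section 5 lists what remains open. The appendix covers the multi-block method.

## 2 Preliminary

Let $L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle$. **We assume throughout that $L$ has a saddle point** $w^*=(x^*,\lambda^*)$ on $\mathbb R^n\times\Lambda$, and write $\theta^*=\theta(x^*)$. The saddle points form a product set, and each satisfies $\langle\lambda^*,Ax^*-b\rangle=0$.

Replacing $(A,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta b,\lambda/\sqrt\beta)$ preserves $P$, $Q$, the primal iterates and the criteria. We therefore take $\beta=1$ in Sections 2–4.

Let $\mathcal K=\{0\}$ for equality constraints and $\mathcal K=\mathbb R^m_+$ otherwise. The constraint violation $V(x)=\operatorname{dist}(Ax-b,\mathcal K)$ satisfies

$$\theta(x)-\theta^*\ge-\|\lambda^*\|V(x),\qquad \sup_{\lambda\in\Lambda,\ \|\lambda\|\le\rho}L(x,\lambda)=\theta(x)+\rho V(x).\tag{2}$$

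The matrix $H=\begin{bmatrix}P&A^{\mathsf T}\\A&I\end{bmatrix}$ is positive definite, since

$$\|(u,y)\|_H^2=\|u\|_Q^2+\|Au\|^2+\|y+Au\|^2=\|u\|_Q^2+\tfrac12\|y\|^2+\tfrac12\|y+2Au\|^2.\tag{3}$$

For square summable sequences $f=(f^k)_{k\ge0}$ and $g$, we write $\langle f,g\rangle=\sum_k\langle f^k,g^k\rangle$, and use the same convention for norms. The shift is $(f^+)^k=f^{k+1}$, and $\nabla f=f^+-f$. Up to terms involving only $f^0$ and $g^0$,

$$\langle f^+,g^+\rangle=\langle f,g\rangle,\qquad \langle\nabla f,g\rangle=-\langle f^+,\nabla g\rangle,\qquad \langle f^+,\nabla f\rangle=-\langle f,\nabla f\rangle=\tfrac12\|\nabla f\|^2.\tag{4}$$

## 3 Convergence analysis of AI-ALM

### 3.1 Variational characterization for the iterates

No criterion is assumed in Sections 3.1 and 3.2. Write

$$\Delta^k=\tilde w^k-w^k=(u^k,y^k),\qquad z^k=Au^k,\qquad \ell_k=L(\tilde x^k,\tilde\lambda^k).$$

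Steps 1 and 2 say that

$$\xi^k:=d^k-Pu^k+A^{\mathsf T}\lambda^k\in\partial\theta(\tilde x^k),\qquad s^k:=y^k+Ax^k-b+2z^k\in\mathcal K,\qquad\langle s^k,\tilde\lambda^k\rangle=0.$$

Define

$$(a^k,p^k)=(d^k,0)-H\Delta^k=(\xi^k-A^{\mathsf T}\tilde\lambda^k,\ A\tilde x^k-b-s^k)$$

and $\Phi_k(w)=\gamma^{-1}\|w-w^k\|_H^2+\|x-v^k\|^2$. The next lemma is essentially the basic estimate of [3].

**Lemma 3.1.** *For all $w=(x,\lambda)\in\operatorname{dom}\theta\times\Lambda$,*

$$L(x,\tilde\lambda^k)\ge\ell_k+\langle a^k,x-\tilde x^k\rangle,\qquad L(\tilde x^k,\lambda)\le\ell_k-\langle p^k,\lambda-\tilde\lambda^k\rangle,\tag{5}$$

$$\Phi_{k+1}(w)+2\big[L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)\big]+(2-\gamma)\|\Delta^k\|_H^2\le\Phi_k(w)+e_k.\tag{6}$$

*Proof.* The first part of (5) is the subgradient inequality. The second follows from $\langle s^k,\lambda-\tilde\lambda^k\rangle\ge0$. Expanding the squares gives

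$$\Phi_k(w)-\Phi_{k+1}(w)=2\langle(a^k,p^k),\tilde w^k-w\rangle+(2-\gamma)\|\Delta^k\|_H^2+2\langle v^k-\tilde x^k,d^k\rangle-\|d^k\|^2.$$

Together with (5), this gives (6). ∎

We measure progress by

$$\varrho_k=\|w^{k+1}-w^k\|^2+|\theta(\tilde x^k)-\theta^*|^2+V(\tilde x^k)^2.$$

**Corollary 3.1.** *Suppose $\sum_ke_k<\infty$. Then $\sum_k\varrho_k<\infty$, the sequence $(w^k)$ is bounded, its cluster points are saddle points, and $(\lambda^k)$ converges. If $d^k=0$ for all large $k$, then $(w^k)$ converges.*

*Proof.* By (6), $\Phi_k(w^*)$ converges for every saddle point $w^*$, and $\Delta$ is square summable. Hence $(w^k)$ is bounded, and $d,a,p$ are square summable. By (5),

$$L(\tilde x^k,\lambda)-L(x,\tilde\lambda^k)\le\langle(a^k,p^k),\tilde w^k-w\rangle\to0.$$

Lower semicontinuity shows that cluster points are saddle points. Taking $w=(x^*,0)$ bounds $\theta(\tilde x^k)-\theta^*$ above by a constant times $\|(a^k,p^k)\|$. With $V(\tilde x^k)\le\|p^k\|$ and (2), this gives $\sum\varrho_k<\infty$.

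For the multipliers we use the product-set argument of Alves and Svaiter [2]. Let $(x_1,\lambda_1)$ and $(x_2,\lambda_2)$ be cluster points. Since $\Phi_k(x^*,\lambda_1)-\Phi_k(x^*,\lambda_2)$ converges, so does $\langle\lambda^k+Ax^k,\lambda_1-\lambda_2\rangle$. Compare its limits along the two subsequences and use $\langle\lambda_i,Ax_j-b\rangle=0$. This gives $\|\lambda_1-\lambda_2\|^2=0$.

If $d^k$ eventually vanishes, then $\|w^k-w^*\|_H$ is eventually nonincreasing for each saddle point. Taking $w^*$ to be a cluster point proves the last claim. ∎

### 3.2 Balance between the primal and dual residuals

Fix a run and an integer $N\ge3$. Keep its steps $0,\dots,N$, and continue with exact steps, $d^k=0$. These are well defined because $P\succ0$. Everything in this subsection refers to this *truncated run*.

By Corollary 3.1, the truncated run converges to a saddle point, its residuals are square summable, and $\ell_k\to\theta^*$. We can therefore sum by parts to infinity. Put

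$$B=\frac1{2-\gamma}\sum_{k=0}^Ne_k,\qquad U=\|u\|_P^2,\qquad Y=\|y\|^2,\qquad Z=\|z\|^2,\qquad Z_1=\|\nabla z\|^2\le4Z.$$

We write $X_1\lesssim X_2$ if $X_1\le X_2+C(1+\sqrt B)$ with $C$ **independent of $N$**, and $\simeq$ if both directions hold. This notation hides only an additive error, never a factor. The initial terms in (4) do not depend on $N$, so those identities hold with $\simeq$.

Summing (6) at $w^*$ and using $\|d^k\|^2\le e_k$, we get

$$\|\Delta\|_H^2=U+Y+2\langle y,z\rangle\lesssim B,\qquad\|d\|_{P^{-1}}^2\le\varepsilon B.\tag{7}$$

Let $t=\gamma-1$. The relaxation step gives

$$\dot x:=\nabla\tilde x=u^++tu,\qquad\dot\lambda:=\nabla\tilde\lambda=y^++ty,\qquad\nabla s=\nabla y+\gamma z+2\nabla z.\tag{8}$$

For equality constraints, $s=0$, and $r^k=Ax^k-b$ satisfies

$$y=-r-2z,\qquad\nabla r=\gamma z,\qquad\langle y,z\rangle\simeq-(2-\gamma/2)Z.\tag{9}$$

The last relation follows from the first two and (4).

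**Lemma 3.2.** *For either type of constraint,*

$$\gamma(U-Y)\lesssim\langle d^+,\dot x\rangle+\tfrac t2\|\nabla u\|_P^2-\tfrac12\|\nabla y\|^2+(1-t)\langle z,\nabla y\rangle,\tag{10}$$

$$\gamma(U-Y)\gtrsim\langle d,\dot x\rangle+\tfrac12\|\nabla u\|_P^2-\tfrac t2\|\nabla y\|^2+(1-t)\langle z^+,\nabla y\rangle,\tag{11}$$

$$\gamma^2\langle y,z\rangle\gtrsim\gamma\langle z^+,\nabla y\rangle+\tfrac{1-t}2\|\nabla u\|_P^2-\langle\nabla d,\dot x\rangle,\tag{12}$$

$$0\ge\langle\nabla s,\dot\lambda\rangle\simeq\gamma^2\langle y,z\rangle+\tfrac{1-t}2\|\nabla y\|^2-2t\langle z^+,\nabla y\rangle-(1-t)\langle z,\nabla y\rangle.\tag{13}$$

*Proof.* Bound each of $L(\tilde x^{k+1},\tilde\lambda^k)$ and $L(\tilde x^k,\tilde\lambda^{k+1})$ from both sides by (5). This gives

$$\langle a^k,\dot x^k\rangle-\langle p^{k+1},\dot\lambda^k\rangle\le\ell_{k+1}-\ell_k\le\langle a^{k+1},\dot x^k\rangle-\langle p^k,\dot\lambda^k\rangle.$$

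The middle terms sum to $\theta^*-\ell_0$. Since $a=d-Pu-A^{\mathsf T}y$ and $p=-y-z$,

$$0\lesssim\langle d^+,\dot x\rangle-\langle Pu^+,u^++tu\rangle-\langle y^+,z^++tz\rangle+\langle y+z,y^++ty\rangle,$$

$$0\gtrsim\langle d,\dot x\rangle-\langle Pu,u^++tu\rangle-\langle y,z^++tz\rangle+\langle y^++z^+,y^++ty\rangle.$$

By (4), these are (10) and (11).

Monotonicity of $\partial\theta$ gives $\langle\nabla\xi,\dot x\rangle\ge0$, where $\nabla\xi=\nabla d-P\nabla u+\gamma A^{\mathsf T}y$. Expanding with (4) yields (12). Finally,

$$\langle\nabla s^k,\dot\lambda^k\rangle=-\langle s^{k+1},\tilde\lambda^k\rangle-\langle s^k,\tilde\lambda^{k+1}\rangle\le0,$$

and (8) and (4) give the expansion in (13). ∎

**Lemma 3.3.** *For $0<\kappa\le\kappa_0$,*

$$\|\Delta\|_H^2\gtrsim\Big(2-\frac\kappa2\Big)\|u\|_Q^2-\frac1{2\kappa}\|d\|_{P^{-1}}^2.\tag{14}$$

*Proof.* **Case 1: equality constraints and $\gamma\le1$.** Define $\hat x^0=x^*$ and $\hat x^{k+1}=(1-\gamma)\hat x^k+\gamma\tilde x^k$. Then $\hat x^k\in\operatorname{dom}\theta$ and $\hat x^k=x^k+(1-\gamma)^k(x^*-x^0)$. Convexity gives

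$$\theta(\hat x^{k+1})-\theta(\hat x^k)\le\gamma\langle\xi^k,\tilde x^k-\hat x^k\rangle=\gamma\langle\xi^k,u^k\rangle-\gamma(1-\gamma)^k\langle\xi^k,x^*-x^0\rangle.$$

By (7), $\|\xi^k\|\le C(k+1)(1+\sqrt B)$, so the last terms have sum $\simeq0$. Also $\liminf\theta(\hat x^k)\ge\theta^*=\theta(\hat x^0)$. Summation by parts and (9) give

$$\sum_k\langle\lambda^k,z^k\rangle\simeq-\langle y,r^+\rangle=Y+(2-\gamma)\langle y,z\rangle.$$

Summing the convexity inequality therefore yields

$$U\lesssim\langle d,u\rangle+Y+(2-\gamma)\langle y,z\rangle.$$

By (9) and Young's inequality,

$$\|\Delta\|_H^2\gtrsim2U-\langle d,u\rangle-\gamma(2-\gamma/2)Z\ge\Big(2-\frac\kappa2\Big)U-\frac32Z-\frac1{2\kappa}\|d\|_{P^{-1}}^2.$$

Since $U=\|u\|_Q^2+2Z$ and $\kappa\le1$, this proves (14).

**A common estimate for the other cases.** Fix $c\ge0$. In $U+Y+2\langle y,z\rangle$, bound $Y$ by (10) and $c\gamma^2\langle y,z\rangle$ by (12). With $g=\dot x/\gamma-c\nabla\dot x$, we obtain

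$$\|\Delta\|_H^2\gtrsim2U+\alpha\|\nabla u\|_P^2-\langle d^+,g\rangle+S,$$

where

$$\alpha=\frac{c(1-t)}2-\frac t{2\gamma},\qquad S=(2-c\gamma^2)\langle y,z\rangle+c\gamma\langle z^+,\nabla y\rangle+\frac{\|\nabla y\|^2}{2\gamma}-\frac{1-t}\gamma\langle z,\nabla y\rangle.$$

By (4), $\|\dot x\|_P^2\simeq\gamma^2U-t\|\nabla u\|_P^2$. Also $\|\nabla\dot x\|_P\le(1+|t|)\|\nabla u\|_P$. Hence

$$\|g\|_P^2\simeq\frac{\|\dot x\|_P^2}{\gamma^2}+\Big(\frac c\gamma+c^2\Big)\|\nabla\dot x\|_P^2\lesssim U+\nu\|\nabla u\|_P^2,\qquad\nu=(1+|t|)^2\Big(\frac c\gamma+c^2\Big)-\frac t{\gamma^2}.$$

After applying Young's inequality to $\langle d^+,g\rangle$, it suffices to choose $c$ so that

$$(\alpha-\kappa\nu/2)\|\nabla u\|_P^2+(4-\kappa)Z+S\gtrsim0.\tag{15}$$

If $c'=c-2/\gamma^2\ge0$, then (13) and completion of squares give

$$\begin{aligned}S&\gtrsim\frac{\|\nabla y\|^2+2\langle\nabla y,\gamma z+2\nabla z\rangle}{2\gamma}+\frac{c'(1-t)}2\big(\|\nabla y\|^2+2\langle\nabla y,\nabla z\rangle\big)\\&\gtrsim-\frac\gamma2Z-(1-t)\Big(\frac1\gamma+\frac{c'}2\Big)Z_1.\end{aligned}\tag{16}$$

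Here we used $\|\gamma z+2\nabla z\|^2\simeq\gamma^2Z+2(1-t)Z_1$.

**Case 2: equality constraints with $\gamma>1$, or inequality constraints with $\gamma\ge4/3$.** Take $c=3t/(\gamma(1-t))$. Then $\alpha=t/\gamma$ and

$$\nu=\frac{2t(1+7t+7t^2+3t^3)}{\gamma^2(1-t)^2}\le\frac{2t(1+8t)}{\gamma(1-t)^2}=\frac{2\alpha}{\kappa_0}.$$

The first term of (15) is thus nonnegative. Since $\kappa\le2-\gamma$, it remains to show $S+(2+\gamma)Z\gtrsim0$.

For equality constraints, $\nabla y=-\gamma z-2\nabla z$. Thus

$$\|\nabla y\|^2\simeq\gamma^2Z+2(1-t)Z_1,\qquad\langle z,\nabla y\rangle\simeq-\gamma Z+Z_1,\qquad\langle z^+,\nabla y\rangle\simeq-\gamma Z-\tfrac{1-t}2Z_1.$$

Together with (9), these give

$$S+(2+\gamma)Z\simeq\tfrac32(\gamma^2Z-tZ_1)\ge\tfrac32(2-\gamma)^2Z\ge0.$$

For inequality constraints, $\gamma\ge4/3$ means $c'\ge0$. Then (16) and $Z_1\le4Z$ give

$$S+(2+\gamma)Z\gtrsim\Big(\frac\gamma2-\frac6\gamma+\frac8{\gamma^2}\Big)Z=\frac{(2-\gamma)^2(\gamma+4)}{2\gamma^2}Z\ge0.$$

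**Case 3: inequality constraints with $\gamma<4/3$.** Take $c=2/\gamma^2$, so that $\alpha=(4-\gamma-\gamma^2)/(2\gamma^2)>0$. For $\gamma\le1$ we have $\nu=2(4-\gamma)\alpha/\gamma^2$. For $1<\gamma<4/3$ we have $\nu=(\gamma+5)/\gamma^2\le16\alpha$.

In both cases $\kappa\nu\le\alpha$, so the first term of (15) is at least $\frac\alpha2\|\nabla u\|_P^2\ge\alpha Z_1$. Moreover, $(2-\gamma)/\gamma-\alpha\le1/2$, because $2\gamma^2-5\gamma+4>0$. By (16), the left side of (15) is $\gtrsim(2-\kappa-\gamma/2)Z\ge0$. ∎

**Lemma 3.4.** *There is a number $\tau_2$, depending only on $\gamma$, such that $(1+1/R_+)Y\lesssim B$ whenever $\tau\ge\tau_2$.*

*Proof.* Put $G=\|\nabla\Delta\|_H$. By (3), each of $\|\nabla u\|_P$, $\|\nabla y\|$ and $\|\nabla z\|$ is at most $\sqrt2G$. The constants $K_1$ and $K$ below depend only on $\gamma$.

We first show that

$$|\langle y,z\rangle|+|\langle z,\nabla y\rangle|+|\langle z^+,\nabla y\rangle|\lesssim K_1G^2.\tag{17}$$

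This rests on the estimate

$$|\langle\nabla s,\dot\lambda\rangle|+|\langle\nabla s,\nabla\dot\lambda\rangle|\lesssim7\|\nabla^2s\|\,\|\nabla\dot\lambda\|,\tag{18}$$

which is trivial for equality constraints. For inequality constraints, fix one coordinate of $s$ and $\tilde\lambda$. These scalar sequences are nonnegative and have disjoint supports. If a nonnegative sequence $f$ vanishes at $j\ge1$, then $|\nabla f^{j-1}|$ and $|\nabla f^j|$ are at most $|\nabla^2f^{j-1}|$. For $k\ge1$ this has two consequences.

- If $\nabla s^k\,\nabla\tilde\lambda^k\ne0$, each sequence vanishes at $k$ or $k+1$. Hence
$$|\nabla s^k\,\nabla\tilde\lambda^k|\le\big(|\nabla^2s^{k-1}|+|\nabla^2s^k|\big)\big(|\nabla^2\tilde\lambda^{k-1}|+|\nabla^2\tilde\lambda^k|\big).$$
- If $\nabla^2\tilde\lambda^k\ne0$, then $s$ vanishes at $k$, $k+1$ or $k+2$. Hence
$$|\nabla s^k|\le|\nabla^2s^{k-1}|+|\nabla^2s^k|+|\nabla^2s^{k+1}|.$$

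Summing over indices and coordinates and applying Cauchy–Schwarz proves (18).

By (8), the right side of (18) is $O(G^2)$, with an absolute constant. Since $\nabla\dot\lambda=\gamma\nabla y+\nabla^2y$ and $\langle z,\nabla^2y\rangle\simeq-\langle\nabla z,\nabla y^+\rangle$, (8) also gives

$$\langle\nabla s,\nabla\dot\lambda\rangle\simeq\gamma^2\langle z,\nabla y\rangle+O(G^2).$$

This bounds $\langle z,\nabla y\rangle$, and hence $\langle z^+,\nabla y\rangle$. The expansion in (13) then bounds $\langle y,z\rangle$, proving (17).

Now put $\rho=R_+-1>0$, $f=d+\rho Pu$ and $F=\|f\|_{P^{-1}}$. Combining (12) and (13) gives

$$\tfrac{1-t}2G^2\lesssim\langle\nabla d,\dot x\rangle\simeq-\langle f^+,\nabla\dot x\rangle-\rho\tfrac{1-t}2\|\nabla u\|_P^2\le2\sqrt2FG.$$

By Young's inequality, $G^2\lesssim32F^2/(2-\gamma)^2$. Also,

$$\langle d,\dot x\rangle\simeq\gamma\langle d,u\rangle+\langle f,\nabla u\rangle+\tfrac\rho2\|\nabla u\|_P^2\ge\gamma\langle d,u\rangle-\sqrt2FG.$$

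Inserting these bounds and (17) into (11) and (7), we find $K$ with

$$\langle d,u\rangle\lesssim U-Y+KF^2,\qquad U+Y\lesssim B+KF^2.$$

Consequently,

$$F^2=\|d\|_{P^{-1}}^2+2\rho\langle d,u\rangle+\rho^2U\lesssim\big(\varepsilon+\rho(2+\rho)\big)B-\rho(4+\rho)Y+\rho(4+\rho)KF^2.$$

Since $\varepsilon=\rho^2/(2+\rho)$, this reads

$$\big(1-\rho(4+\rho)K\big)F^2\lesssim\rho(4+\rho)\Big(\frac{1+\rho}{2+\rho}B-Y\Big).$$

As $\tau\to\infty$, $\rho$ decreases to zero. Choose $\tau_2$ so that $\rho(4+\rho)K\le1$ for $\tau\ge\tau_2$. The left side is then nonnegative, and the lemma follows. ∎

### 3.3 Global convergence and sublinear convergence rate

**Theorem 3.1.** *Suppose $L$ has a saddle point. Let a run of Algorithm 1 satisfy one of (C1)–(C3), and assume one of the following.*

- *(a) $\sigma<1$, the range considered in [3].*
- *(b) The criterion is (C1) or (C2), and*
$$\sigma<\frac{\kappa(4-\kappa)}{2\kappa+\varepsilon}\quad\text{for some }\kappa\in(0,\kappa_0].$$
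*If $\tau\ge\tau_1$, this holds for every $\sigma<\sigma_x$.*
- *(c) The criterion is (C3), $\tau\ge\tau_2$, and $\sigma<\sigma_\lambda$.*
- *(d) The criterion is (C3), the constraints are equalities, and $\sigma<1+\gamma^2/(4-\gamma)^2$.*

*Then:*

- *(i) $\sum_ke_k<\infty$ and $\sum_k\varrho_k<\infty$. In particular, $w^{k+1}-w^k\to0$, $V(x^k)\to0$ and $\theta(\tilde x^k)\to\theta^*$.*
- *(ii) $(\lambda^k)$ converges to a Lagrange multiplier. The sequence $(x^k)$ is bounded and its distance to the solution set tends to zero. If the solution is unique, $(w^k)$ converges.*
- *(iii) $\min_{j\le k}\varrho_j=o(1/k)$.*

*Proof.* Consider the run truncated at $N$. Put $X=\|u\|_Q^2$ under (C1) or (C2), and $X=Y/2$ under (C3). Summing the criterion gives $B\lesssim\sigma X$.

Let $\hat\sigma$ be the upper bound on $\sigma$ in the applicable hypothesis. We claim that $\hat\sigma X\lesssim B$. In case (a) this follows from (3) and (7). In case (b), (7) and Lemma 3.3 give

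$$\Big(2-\frac\kappa2\Big)X\lesssim\Big(1+\frac\varepsilon{2\kappa}\Big)B.$$

Case (c) is Lemma 3.4. In case (d), (9) gives $y=(2/\gamma-1)r-(2/\gamma)r^+$, so $\|y\|\le\frac{4-\gamma}\gamma\|r\|$. Then (3) yields

$$\|\Delta\|_H^2\ge\tfrac12Y+\tfrac12\|r\|^2\ge\hat\sigma X,$$

and (7) proves the claim.

It follows that

$$(1-\sigma/\hat\sigma)B\le C(1+\sqrt B)$$

with $C$ independent of $N$. Hence $B$ is bounded in $N$, which means that $\sum e_k<\infty$ for the original run. Corollary 3.1 gives (i) and (ii). Part (iii) follows from $\sum_{k/2\le j\le k}\varrho_j\to0$.

It remains to check the last sentence of (b). The number $\kappa=1-R_-\in(0,2)$ satisfies $\kappa^2/(2-\kappa)=\varepsilon$. Thus $\tau\ge\tau_1$ is equivalent to $\kappa\le\kappa_0$. In that case $\kappa(4-\kappa)/(2\kappa+\varepsilon)=2-\kappa=\sigma_x$. ∎

The ergodic rate of [3, Theorem 3.2] persists in the larger range.

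**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, the averages $\bar x_T=\frac1T\sum_{k=0}^{T-1}\tilde x^k$ satisfy*

$$|\theta(\bar x_T)-\theta^*|+V(\bar x_T)=O(1/T).$$

*Proof.* Sum (6) at $w=(x^*,\lambda)$. Convexity and $L(x^*,\tilde\lambda^k)\le\theta^*$ give

$$L(\bar x_T,\lambda)-\theta^*\le\frac{\Phi_0(x^*,\lambda)+\sum_ke_k}{2T}.$$

Take the supremum over $\lambda\in\Lambda$ with $\|\lambda\|\le\|\lambda^*\|+1$, and apply both parts of (2). ∎

## 4 Sharpness and counterexamples

**Theorem 4.1.** *Fix $\beta>0$, $\gamma\in(0,2)$, $\tau>0$ and either type of constraint. Assume one of the following.*

- *(a) The criterion is (C1) or (C2), and $\sigma>\sigma_x$.*
- *(b) The criterion is (C3), and $\sigma>\sigma_\lambda$.*
- *(c) The criterion is (C3), $\tau\le2-\gamma$, and $\sigma>1+\gamma^2/(4-\gamma)^2$.*

*Then there is a linear program in $\mathbb R^2$ with a unique saddle point on which Algorithm 1, with $P=\tau I$ and $Q\succ0$, has a nonconstant periodic run satisfying the criterion.*

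*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take

$$A=\omega I,\qquad b=0,\qquad\theta(x)=\omega\langle\lambda^*,x\rangle,\qquad Q=(\tau-2\omega^2)I,$$

where $\omega>0$, $2\omega^2<\tau$, and $\lambda^*$ has positive coordinates. The unique saddle point is $(0,\lambda^*)$.

For an integer $M\ge2$, put $\zeta=e^{2\pi i/M}$ and $h=(\zeta-1)/\gamma$. Define

$$x^k=\zeta^k,\qquad\lambda^k=\lambda^*-\frac{\omega(1+2h)}h\zeta^k,\qquad d^k=\Big(\tau h+\frac{\omega^2(1+2h)}h\Big)\zeta^k,\qquad v^k=\frac{d^k}{1-\zeta}.\tag{19}$$

Then $u^k=h\zeta^k$ and $y^k=-\omega(1+2h)\zeta^k$, and substitution shows that (19) is a run. For inequality constraints, take $\lambda^*$ large enough that the projection is inactive.

Since $\operatorname{Re}\frac1{1-\zeta}=\frac12$, we have $2\langle v^k,d^k\rangle=|d^k|^2$. Thus

$$e_k=\Big|2\langle\tilde x^k,d^k\rangle-|d^k|^2\Big|+|d^k|^2.$$

Both sides of each criterion are independent of $k$.

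For (a) and (b), choose a positive $R\in[R_-,R_+]$, put $\omega^2=\tau R|h|^2$, and let $M\to\infty$. Then $d^k=\tau(h+R\bar h(1+2h))\zeta^k$ and $\tilde x^k=(1+h)\zeta^k$. Using $h+\bar h=-\gamma|h|^2$, we find

$$\frac{|d^k|^2}{|h|^2}\to\tau^2(1-R)^2,\qquad\frac{2\langle\tilde x^k,d^k\rangle}{|h|^2}\to(2-\gamma)\tau(1+R),\qquad\frac{\|u^k\|_Q^2}{|h|^2}\to\tau,\qquad\frac{|y^k|^2}{|h|^2}\to\tau R.$$

The first limit does not exceed the second, because $R\in[R_-,R_+]$. Hence $e_k/|h|^2\to(2-\gamma)\tau(1+R)$.

For large $M$, therefore, (C1) and (C2) hold if $\sigma>1+R$, and (C3) holds if $\sigma>2+2/R$. Taking $R$ close to $\max\{R_-,0\}$ proves (a). Taking $R=R_+$ proves (b).

For (c), take $M=2$ and let $\omega^2\uparrow\tau/2$. With $q=\gamma^2-4\gamma+8<8$,

$$|d^k|^2\to\frac{\tau^2q^2}{16\gamma^2},\qquad2\langle\tilde x^k,d^k\rangle\to\frac{(2-\gamma)\tau q}{2\gamma^2},\qquad|y^k|^2\to\frac{\tau(4-\gamma)^2}{2\gamma^2}.$$

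The first limit is smaller than the second, since $\tau\le2-\gamma$. So (C3) holds for $\omega^2$ close to $\tau/2$ whenever $\sigma>2q/(4-\gamma)^2=1+\gamma^2/(4-\gamma)^2$. ∎

Since $\sigma_\lambda>2$, part (c) shows that Theorem 3.1(c) needs some lower bound on $\tau$.

Part (ii) of [3, Theorem 3.1] asserts that the whole sequence $(w^k)$ converges. Its proof needs $\Phi_k(w^\infty)$ to tend to zero along a subsequence converging to $w^\infty$. But $\Phi_k(w^\infty)$ contains $\|x^\infty-v^k\|^2$, which need not tend to zero. The assertion is in fact false, which is why our Theorem 3.1(ii) is stated differently.

**Proposition 4.1.** *For all $\beta,\tau,\sigma>0$, all $\gamma\in(0,2)$, and each criterion, there is an equality constrained problem with a saddle point and an admissible run for which $(x^k)$ does not converge.*

*Proof.* Let $x=(x_1,x_2,x_3)\in\mathbb C\times\mathbb R\times\mathbb R$. Take $\theta$ to be the indicator function of $\{x_3=0\}$, impose $\omega x_1=0$, and let $P=\tau I$.

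Choose $\zeta$ and $\omega$ as in the proof of Theorem 4.1(a), now with $R=1$. For large $M$, the value $|d^k|^2$ in (19) is less than a quarter of the right side of the criterion. Fix such an $M$, and define

$$\mu_k=\frac{\zeta^k}{k+k_0},\qquad x_1^k=\frac{\mu_{k+1}-\mu_k}\gamma,\qquad\lambda^k=-\omega(\mu_k+2x_1^k),\qquad x_2^k=\eta\sin\log(k+k_0),\qquad x_3^k=0.$$

With $u^k=(x^{k+1}-x^k)/\gamma$, this is a run in which $d_1^k=\tau u_1^k-\omega\lambda^k$, $d_2^k=\tau u_2^k$, and $d_3^k$ is arbitrary.

Let $E_k$ be the right side of the criterion. After multiplication by $(k+k_0)/h$, the quantities $u_1^k,y^k,d_1^k$ differ from their periodic counterparts by $O(1/k_0)$, uniformly in $k$. Also $|d_2^k|\le\tau\eta/(\gamma(k+k_0))$. Choosing $k_0$ large and then $\eta>0$ small, we obtain

$$|d_1^k|^2+|d_2^k|^2\le\tfrac34E_k\qquad(k\ge1).$$

Put $I_k=\sum_{j=1}^2\langle v_j^k-\tilde x_j^k,d_j^k\rangle$. The sequence $v_1^k$ is bounded by Dirichlet's test, and $v_2^k$ is bounded by telescoping. Hence $|I_k|\le C\sqrt{E_k}$ for $k\ge1$. The partial sums of $I_k$ are also bounded, because

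$$2\langle v_j^k,d_j^k\rangle=|v_j^k|^2-|v_j^{k+1}|^2+O(k^{-2}),\qquad\langle\tilde x_1^k,d_1^k\rangle=O(k^{-2}),$$

$$\tilde x_2^kd_2^k=\frac\tau{2\gamma}\big((x_2^{k+1})^2-(x_2^k)^2\big)+O(k^{-2}).$$

Now take $d_3^k=-I_k/v_3^k$. Then $\langle v^k-\tilde x^k,d^k\rangle=0$ and $(v_3^{k+1})^2\ge(v_3^k)^2+2I_k$. If $v_3^0$ is large enough, $|v_3^k|$ stays above $2C$ for all $k$, so $|d_3^k|^2\le E_k/4$ for $k\ge1$. The criterion holds, while $x_2^k$ has no limit. ∎

## 5 Brief conclusion

For problems with a saddle point and sufficiently large $\tau$, the tolerance of AI-ALM can be raised to any value below $\sigma_x$ under (C1) or (C2), and below $\sigma_\lambda$ under (C3). Neither bound can be increased. For equality constraints and $\gamma\le1$, the first bound is exact for every $\tau$.

Outside the table in Section 1, Theorems 3.1 and 4.1 give only lower and upper bounds on the threshold. We have not computed $\tau_2$, and we have not decided what happens when $\sigma$ equals the threshold.

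## Appendix: Extension to the multi-block case

Let $\theta(x)=\sum_i\theta_i(x_i)$ and $A=[A_1,\dots,A_p]$. The parallel method of [3, Algorithm 2] performs the steps of Algorithm 1 with

$$P=\operatorname{diag}(2\beta_iA_i^{\mathsf T}A_i+Q_i),\qquad\beta=\Big(\sum_i\beta_i^{-1}\Big)^{-1},$$

where $\beta_i>0$ and $Q_i\succ0$. Its criteria use $Q=\operatorname{diag}(Q_i)$.

**Corollary A.1.** *Theorems 3.1 and 3.2 hold for this method under the same hypotheses, with $\tau$ the smallest eigenvalue of this matrix $P$.*

*Proof.* Cauchy–Schwarz gives $\beta\|\sum_iA_ix_i\|^2\le\sum_i\beta_i\|A_ix_i\|^2$. Hence $Q'=P-2\beta A^{\mathsf T}A\succeq Q\succ0$. The method is Algorithm 1 with $Q'$ in place of $Q$, and each criterion for $Q$ implies the same criterion for $Q'$. ∎
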